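\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\calm}{{\mathcal M}}
\newcommand{\al}{\alpha}
\newcommand{\Th}{\Theta}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]

\begin{document}

\title{Fluid Limits and Their Time Horizon for Processor-Sharing Queues Weighted by General Functions of Remaining Service}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A single server is shared among jobs in proportion to a function $w$ of their remaining service amounts. For inputs obeying a law of large numbers, we prove a measure-valued fluid limit at every load, from every initial state of finite workload, and for every positive Borel weight that is locally bounded together with its reciprocal. In heavy traffic with finite variances, and under an integrability condition met by all the weights of Lu (2019), the approximation of the $r$-th system holds up to fluid time $T_r$ if and only if $T_r=o(r)$. Its error at times of order $r$ is identified by a state space collapse. If instead $w$ is regularly varying at zero with index greater than two, and bounded below at infinity, the collapse fails. The rescaled state then converges to a process defined by a singular integral equation along the excursions of a reflected Brownian motion.
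\end{abstract}

\section{Stochastic Processes and Scaling Limits}
\label{sec:model}

A server of unit capacity works on all the jobs that are present. A job with remaining service amount $R_i(t)>0$ is served at rate $w(R_i(t))/\sum_jw(R_j(t))$, and it leaves when $R_i$ reaches zero. Our standing assumption on the weight is the following.
\begin{itemize}
\item[(W)] The function $w:(0,\infty)\to(0,\infty)$ is Borel, and $w$ and $1/w$ are bounded on compact subsets of $(0,\infty)$.
\end{itemize}
Take a sequence of such queues, indexed by $r=1,2,\ldots$, each starting with finitely many jobs. Further jobs, of sizes $v_i>0$, arrive at times $0<U_1\le U_2\le\cdots$, and $E^r(t)<\infty$ counts the arrivals up to time $t$. The index $r$ is suppressed in $v_i$, $U_i$ and $R_i$. The state is $\mu^r(t)=\sum_i\delta_{R_i(t)}$, summed over the jobs present. With $\ip f\xi=\int f\,d\xi$ and $\chi(x)=x$, put
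\begin{gather*}
\bar\mu^r(t)=\frac1r\mu^r(rt),\qquad \bar E^r(t)=\frac1rE^r(rt),\qquad \bar A^r(t)=\frac1r\sum_{i\le E^r(rt)}\delta_{v_i},\\
\bar W^r(t)=\ip\chi{\bar\mu^r(t)},\qquad \bar Z^r(t)=\ip1{\bar\mu^r(t)}.
\end{gather*}
The policy conserves work, so $\bar W^r$ is the reflection at zero of the netput $\bar W^r(0)+\ip\chi{\bar A^r(t)}-t$.

Nearly finished jobs may accumulate without bound, so we allow measures of infinite mass. Let $\calm$ be the set of nonnegative Borel measures on $(0,\infty)$ with finite first moment, with the Wasserstein-type distance
\[
\|\xi-\eta\|=\int_0^\infty|\xi(x,\infty)-\eta(x,\infty)|\,dx .
\]
The tail functions identify $\calm$ with a closed subset of $L^1$, and $\|\xi\|=\ip\chi\xi$ is the workload. Write $\xi\prec\eta$ if $\xi(x,\infty)\le\eta(x,\infty)$ for all $x$. The first fact below follows from Scheff\'e's lemma, and the second from Helly's theorem and dominated convergence.
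\begin{itemize}
\item[(M1)] $\xi_n\to\xi$ in $\calm$ if and only if $\ip f{\xi_n}\to\ip f\xi$ for all $f\in C_c(0,\infty)\cup\{\chi\}$, that is, if and only if $x\xi_n(dx)\to x\xi(dx)$ weakly on $(0,\infty)$.
\item[(M2)] If $\xi_n\prec\eta_n$ and $\eta_n$ converges, then $\{\xi_n\}$ is relatively compact.
\end{itemize}
The fluid limit needs only a law of large numbers for the input.
\begin{itemize}
\item[(F)] There are $\Th\in\calm$, $\al>0$ and a probability measure $\nu\in\calm$ such that $\bar\mu^r(0)\to\Th$, $\bar A^r(t)\to\al t\nu$ and $\bar E^r(t)\to\al t$ in probability, for every $t$.
\end{itemize}
The load $\rho=\al\ip\chi\nu$ is arbitrary. On longer time scales we use the usual heavy traffic conditions, with $\Th$, $\al$ and $\nu$ of the same kind.
\begin{itemize}
\item[(H)] $\bar\mu^r(0)\to\Th$ in probability. The $v_i$ are i.i.d.\ with law $\nu^r$ and independent of $E^r$, $\nu^r\to\nu$ weakly, and $\ip{\chi^2}{\nu^r}\to\ip{\chi^2}\nu<\infty$. For some $\al^r\to\al$, the processes $(E^r(r^2t)-\al^rr^2t)/r$ converge in distribution to a driftless Brownian motion of variance $\sigma_a^2\ge0$. Finally, $r(\al^r\ip\chi{\nu^r}-1)\to\theta\in\mathbb R$ and $\sigma^2:=\sigma_a^2\ip\chi\nu^2+\al\operatorname{Var}(\nu)>0$.
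\end{itemize}
Condition (H) implies (F) with $\rho=1$. Under (H), the netput at fluid time $rt$ converges in distribution to $X(t)=\|\Th\|+\theta t+\sigma B(t)$, with $B$ a standard Brownian motion. Hence $\hat W^r(t):=\bar W^r(rt)$ converges to the reflection $W^*$ of $X$, see e.g.\ \cite{Whitt}.

In Section \ref{sec:heuristic} we motivate the limits and state three theorems. The fluid limit is constructed and characterized in Section \ref{sec:existence}, and convergence to it is proved in Section \ref{sec:convergence}. Section \ref{sec:horizon} determines its time horizon, and Section \ref{sec:flat} treats weights that are very small near zero.

The model is that of Lu \cite{Lu}, who states the fluid limit on bounded time intervals for $\rho=1$, a nonzero initial state, and bounded differentiable weights with $w(0)=0$ and $w'>0$ on $[0,\infty)$. We remove the restrictions on the load and the initial state, relax those on the weight to (W), and then go beyond bounded intervals. We do not use the Picard iteration of \cite{Lu}, whose contraction estimate in the bounded Lipschitz norm would need control of the second derivatives of the test functions.

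For $w\equiv1$, fluid limits are due to Gromoll, Puha and Williams \cite{GPW} and, in overload, to Puha, Stolyar and Williams \cite{PSW}. Convergence to equilibrium is due to Puha and Williams \cite{PW}, and state space collapse, under higher moments, to Gromoll \cite{Gromoll}; see \cite{LSZ} for the $M/G/1$ queue length with finite variance. From these papers we borrow the service clock and its renewal equation, and from Bramson \cite{Bramson} the use of shifted fluid limits. Grishechkin \cite{Gri} studied a generalization of processor sharing with batch Poisson input, including heavy traffic and overload, through branching processes. A different failure of collapse, for shortest remaining processing time with heavy tails, appears in \cite{BBP}. Equation \eqref{eq:abel} below is of the type satisfied by the integrated variance in rough and hyper-rough Heston models \cite{JR}, although no result about those models is used. To our knowledge, the process limits of Theorems \ref{thm:horizon} and \ref{thm:flat} are new for nonconstant weights.

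\section{A Heuristic Derivation of the Limits}
\label{sec:heuristic}

We begin with an exact description of the queue. Let $\varphi(x)=\int_1^xdy/w(y)$. For $s\in[0,\infty]$, let $\Phi_s(x)$ be the solution $y>0$ of $\varphi(y)=\varphi(x)-s$, and let $\Phi_s(x)=0$ if there is none. This flow is jointly continuous, nondecreasing in $x$, and strictly decreasing in $s$ while it is positive. Functions on $(0,\infty)$, including $w$, are given the value zero at zero. For Borel $f\ge0$, a change of variables gives
\begin{equation}\label{eq:occ}
\int_0^sf(\Phi_a(x))\,da=\int_{\Phi_s(x)}^x\frac{f(y)}{w(y)}\,dy .
\end{equation}
Let $\Phi_s\xi$ be the image of $\xi$ under $\Phi_s$, restricted to $(0,\infty)$. By (M1), the map $(s,\xi)\mapsto\Phi_s\xi$ is continuous on $[0,\infty]\times\calm$.

The quantities $\varphi(R_i)$ all decrease at the same rate. Hence, with $1/0=\infty$,
\begin{equation}\label{eq:clock}
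R_i(t)=\Phi_{S^r(U_i,t)}(v_i),\qquad S^r(u,t)=\int_u^t\frac{da}{\ip w{\mu^r(a)}},
\end{equation}
and likewise for the initial jobs. This also shows that the queue is well defined under (W). Indeed, starting from sizes $x_j$, and until the next arrival or emptying time, the clock increment $s$ after time $t$ is the unique solution of $\sum_j(x_j-\Phi_s(x_j))=t$. The paths so defined are Lipschitz and have the prescribed rates almost everywhere.

If the input is replaced by its mean, \eqref{eq:clock} suggests the state
\begin{equation}\label{eq:formula}
\Phi_{S(t)}\xi+\al\int_0^t\Phi_{S(t)-S(u)}\nu\,du
\end{equation}
for an initial state $\xi$, the first term being omitted when $\xi=0$. The clock $S$ should be the one that gives this measure the workload
\[
W_\xi(t)=(\|\xi\|+(\rho-1)t)^+ .
\]
This requirement turns out to be a renewal equation for the inverse of $S$. Put
\[
k(s)=\ip{\Phi_s}\nu,\quad G(s)=\rho-\al k(s),\quad H(s)=\ip{\chi-\Phi_s}\xi,\quad V=\sum_{n\ge0}G^{*n},
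\]
where $*$ is Stieltjes convolution and $G,H,V$ vanish on the negative axis.

\begin{defn}\label{def:fluid}
Let $t_\xi=\inf\{t>0:W_\xi(t)=0\}$. If $\xi\ne0$, let $\tau=H*V$ on $[0,\infty)$. If $\xi=0$ and $\rho>1$, let $\tau(s)=e^{\lambda s}$ on $\mathbb R$, where $\lambda>0$ solves $\int e^{-\lambda s}dG(s)=1$. Put $\mu_\xi(0)=\xi$, define $\mu_\xi(t)$ for $0<t<t_\xi$ by \eqref{eq:formula} with $S=\tau^{-1}$, and put $\mu_\xi(t)=0$ for $t\ge t_\xi$.
\end{defn}

When $\rho=1$, an equilibrium should have a linear clock, and so should be a multiple of $\int_0^\infty\Phi_s\nu\,ds$. By \eqref{eq:occ}, this measure is $\nu(x,\infty)\,dx/w(x)$. Define
\[
m=\int_0^\infty k(s)\,ds=\int_0^\infty\frac{x\,\nu(x,\infty)}{w(x)}\,dx,\qquad
\pi(dx)=\frac{\nu(x,\infty)}{m\,w(x)}\,dx\quad(m<\infty),
\]
and define $k^r$ and $m^r$ in the same way from $\nu^r$. If $w(x)=x^p$ near zero with $p>2$, then $k(s)$ decays like $s^{-1/(p-1)}$ and $m=\infty$. One then expects the work to be held by all the jobs of the current busy period. In heavy traffic their number is of order $r^2$, so their sizes should be of order $1/r$.

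These expectations play no part in the proofs. The results are as follows.

\begin{thm}\label{thm:fluid}
Assume {\rm(W)} and {\rm(F)}, and let $\bar\mu=\mu_\Th$.
\begin{itemize}
\item[(a)] For every $T$, $\sup_{t\le T}\|\bar\mu^r(t)-\bar\mu(t)\|\to0$ in probability.
\item[(b)] On $[0,t_\Th)$, $\bar\mu$ is the only continuous $\calm$-valued path for which $0<\ip w{\bar\mu(t)}<\infty$ almost everywhere and
\begin{equation}\label{eq:fluid}
\ip f{\bar\mu(t)}=\ip f\Th-\int_0^t\frac{\ip{f'w}{\bar\mu(u)}}{\ip w{\bar\mu(u)}}\,du+\al t\ip f\nu
\end{equation}
for all $f\in C_c^1(0,\infty)$. The equation then holds for all $f\in C^1[0,\infty)$ with $f(0)=0$ and $f'$ bounded.
\item[(c)] Suppose also that $\bar Z^r(0)\to\ip1\Th<\infty$ in probability, and that $\int_0^1dx/w(x)=\infty$ or $\Th$ has no atoms. Then $\bar Z^r\to\ip1{\bar\mu}$ in probability, locally uniformly on $[0,t_\Th)$. On that interval the convergence therefore holds in the weak topology of finite measures as well.
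\end{itemize}
\end{thm}

The setting of \cite{Lu} has $t_\Th=\infty$ and $\int_0^1dx/w(x)=\infty$, and \eqref{eq:fluid} is the equation given there. In that setting $x/w(x)\le C(1+x)$, so (H) implies the condition $m^r\to m<\infty$ of the next theorem.

\begin{thm}\label{thm:horizon}
Assume {\rm(W)} and {\rm(H)}.
\begin{itemize}
\item[(a)] If $m^r\to m<\infty$, then for every $T$,
\begin{equation}\label{eq:ssc}
\sup_{t\le rT}\big\|\bar\mu^r(t)-\bar\mu(t)-(\bar W^r(t)-\|\Th\|)\pi\big\|\to0\quad\text{in probability}.
\end{equation}
Consequently, for deterministic $T_r$, we have $\sup_{t\le T_r}\|\bar\mu^r(t)-\bar\mu(t)\|\to0$ in probability if and only if $T_r=o(r)$. Moreover, $\bar\mu^r(r\,\cdot)\Rightarrow W^*(\cdot)\pi$ on every compact interval of $(0,\infty)$.
\item[(b)] If $m=\infty$ and $0<a<b$, no subsequence of $\bar\mu^r(r\,\cdot)$ converges in distribution on $[a,b]$ to a continuous $\calm$-valued process.
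\end{itemize}
\end{thm}

Here $\Rightarrow$ is convergence in distribution in the Skorokhod space. An excursion interval will mean a component $(g,d)$, with $d\le\infty$, of $\{t>0:W^*(t)>0\}$.

\begin{thm}\label{thm:flat}
Assume {\rm(W)} and {\rm(H)}. Let $w$ be regularly varying at zero with index $p>2$, let $\inf_{x\ge1}w(x)>0$, and put $\beta=1/(p-1)$. Almost surely, for each excursion interval $(g,d)$ there is exactly one continuous, strictly increasing $S$ on $[g,d)$ with $S(g)=0$ and
\begin{equation}\label{eq:singular}
\al\int_g^t(S(t)-S(u))^{-\beta}\,du=W^*(t),\qquad g<t<d .
\end{equation}
Put $\tilde\mu(t)=\al\int_g^t\delta_{(S(t)-S(u))^{-\beta}}\,du$ on each such interval, and $\tilde\mu(t)=0$ where $W^*(t)=0$. Then $\tilde\mu$ is a continuous $\calm$-valued process on $(0,\infty)$, and
\[
\tilde\mu^r(\cdot):=\frac1{r^2}\sum_i\delta_{rR_i(r^2\,\cdot)}\ \Rightarrow\ \tilde\mu(\cdot)
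\]
on every compact interval of $(0,\infty)$. For $t\in(g,d)$, the single measure $\tilde\mu(t)$ determines $t-g$ and the whole path of $W^*$ on $(g,t]$.
\end{thm}

For example, let $w(x)=\min(x,1)^p$. Theorem \ref{thm:fluid} applies for every real $p$. For $p<2$ the heavy traffic state is a function of the current workload, whereas for $p>2$ it records the workload throughout the current busy period.

\section{The Existence and Uniqueness of the Fluid Limit}
\label{sec:existence}

We first check that Definition \ref{def:fluid} makes sense for $\xi\ne0$. The functions $G$ and $H$ are continuous and nondecreasing, vanish at zero, and increase strictly near zero. Their limits are $\rho$ and $\|\xi\|$. Hence $V$ is finite, $dV$ has support $[0,\infty)$, and $\tau$ is continuous and strictly increasing from $0$ to $\|\xi\|\sum_n\rho^n=t_\xi$.

For $\xi=0$ we use the theorem of Lau and Rao \cite{LR} in the following form. Let $f\ge0$ be continuous and satisfy $f(x)=\int f(x+y)\,dG(y)$ for $x\ge0$, where the finite measure $dG$ on $[0,\infty)$ is not concentrated at zero. Then $f(x)=P(x)e^{cx}$ for some $c$, and every point in the support of $dG$ is a period of $P$.

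\begin{lemma}\label{lem:clock}
Let $0<b<t_\xi$. Let $S$ be a continuous nondecreasing real function on $(0,b]$, with $S(0+)=0$ if $\xi\ne0$. The measure \eqref{eq:formula} has workload $W_\xi(t)$ for all $t\in(0,b]$ if and only if $S=\tau^{-1}$, up to an additive constant when $\xi=0$.
\end{lemma}
\begin{proof}
The workload condition reads
\[
t=H(S(t))+\int_0^tG(S(t)-S(u))\,du .
\]
The right side is constant on any interval where $S$ is constant, so the condition forces $S$ to increase strictly. Let $\tau_1$ be the inverse of $S$, extended by zero to the left. By Fubini's theorem, the condition is equivalent to
\[
\tau_1(s)=H(s)+\int_0^\infty\tau_1(s-a)\,dG(a),\qquad s\le S(b).
\]
If $\xi\ne0$, this is a renewal equation, whose only bounded solution is $H*V$. If $\xi=0$, every multiple of $e^{\lambda s}$ is a solution. Conversely, apply the Lau--Rao theorem to $f(x)=\tau_1(S(b)-x)$. The support of $dG$ contains an interval, so $P$ is a positive constant, and the equation gives $c=-\lambda$.
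\end{proof}

In particular $\|\mu_\xi(t)\|=W_\xi(t)$ for all $t$. Together with dominated convergence in \eqref{eq:formula}, this shows that $\mu_\xi$ is continuous on $[0,\infty)$.

\begin{proof}[Proof of Theorem \ref{thm:fluid}(b)]
Let $f(0)=0$ and let $f'$ be bounded and continuous. By \eqref{eq:occ}, $f(x)-f(\Phi_s(x))=\int_0^s(f'w)(\Phi_a(x))\,da$. Insert this in \eqref{eq:formula} and exchange the integrals:
\[
\ip f\Th+\al t\ip f\nu-\ip f{\bar\mu(t)}=\int_{S(0+)}^{S(t)}\ip{f'w}{\bar\mu(\tau(a))}\,da .
\]
For $f=\chi$ the integrands are nonnegative and the left side equals $t$, which justifies the exchange for every $f$. It also gives $d\tau(a)=\ip w{\bar\mu(\tau(a))}\,da$. Lebesgue measure is the image of $d\tau$ under $\tau$. So $0<\ip w{\bar\mu(u)}<\infty$ for almost every $u<t_\Th$, and the substitution $u=\tau(a)$ gives \eqref{eq:fluid}.

Now let $\mu$ be any solution. Multiply $f$ by cutoffs in $C_c^1(0,\infty)$ that equal one on $[1/n,n]$ and have derivatives bounded by $C/x$. Dominated convergence then extends \eqref{eq:fluid} to the functions $f$ above. The monotone class theorem extends it further to $f(x)=\int_0^xf'$ with $f'$ any bounded Borel function. The choice $f=\chi$ gives $\|\mu(t)\|=W_\Th(t)$.

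By (W), $w$ dominates a positive continuous function that is at most $\chi$. Hence $\ip w{\mu(t)}$ is locally bounded away from zero wherever $W_\Th(t)>0$. There $S(u,t)=\int_u^tda/\ip w{\mu(a)}$ is finite and locally Lipschitz.

Take a smooth $\psi$ with compact support in $(\varphi(0+),\infty)$, and let $f=\psi\circ\varphi$, $f'=(\psi'\circ\varphi)/w$. These functions vanish on some $(0,\epsilon)$, and $\mu(u)[\epsilon,\infty)\le W_\Th(u)/\epsilon$. Applying the equation to $f(\cdot\wedge n)$ and letting $n\to\infty$, we get for $0<u<u'<t_\Th$
\[
\ip{\psi\circ\varphi}{\mu(u')}-\ip{\psi\circ\varphi}{\mu(u)}
=\int_u^{u'}\Big[\al\ip{\psi\circ\varphi}\nu-\frac{\ip{\psi'\circ\varphi}{\mu(a)}}{\ip w{\mu(a)}}\Big]da .
\]
Fix $0<t_0<t<t_\Th$. The same identity holds for the right translates $\psi_u=\psi(\cdot-S(u,t))$. These satisfy $\psi_u\circ\varphi=f\circ\Phi_{S(u,t)}$ and $\partial_u\psi_u=\psi_u'/\ip w{\mu(u)}$ for almost every $u$. Use $\psi_u$ on each cell $[u,u']$ of a partition of $[t_0,t]$, sum, and let the mesh tend to zero. Since $\ip{\psi_u'\circ\varphi}{\mu(a)}$ is jointly continuous in $(u,a)$, the transport terms cancel against the changes of $\psi_u$. The functions $f$ determine a measure in $\calm$, so
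\[
\mu(t)=\Phi_{S(t_0,t)}\mu(t_0)+\al\int_{t_0}^t\Phi_{S(u,t)}\nu\,du .
\]
Letting $t_0\downarrow0$ shows that $\mu$ has the form \eqref{eq:formula}. Lemma \ref{lem:clock} gives $\mu=\bar\mu$.
\end{proof}

The next lemma carries the renewal approach of \cite{PW} over to general weights.

\begin{lemma}\label{lem:long}
Let $\rho=1$ and $t\to\infty$. If $m<\infty$, then $\mu_\xi(t)\to\|\xi\|\pi$, uniformly for $\xi$ in any compact set $K\subset\calm$. If $m=\infty$, then $\mu_\xi(t)[x,y]\to0$ for every $\xi$ and all $0<x<y<\infty$.
\end{lemma}
\begin{proof}
We may assume $\xi\ne0$. Now $G$ is a continuous distribution function with mean $\al m$. The increments $V(s+h)-V(s)$ are at most $V(h)$, and they tend to $h/(\al m)$ by Blackwell's theorem \cite[Ch.~XI]{Feller}. The measure $dH$ has mass $\|\xi\|$, and its tail $\|\Phi_s\xi\|$ tends to zero uniformly on $K$. Therefore
\begin{equation}\label{eq:blackwell}
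\tau(s+h)-\tau(s)\le\|\xi\|V(h),\qquad \lim_{s\to\infty}\big(\tau(s+h)-\tau(s)\big)=\frac{\|\xi\|h}{\al m},
\end{equation}
the limit being uniform on $K$. Also $t\le\|\xi\|V(S(t))$, so $S(t)\to\infty$ uniformly on $K$. Write
\[
\mu_\xi(\tau(s))=\Phi_s\xi+\al\int_0^s\Phi_{s-a}\nu\,d\tau(a).
\]
Let $m<\infty$. The part of the last term with $s-a>n$ has norm at most $\al\|\xi\|V(1)\sum_{j\ge n}k(j)$, which is small for large $n$. By \eqref{eq:blackwell} and the continuity of $a\mapsto\Phi_a\nu$, the other part converges uniformly to $(\|\xi\|/m)\int_0^n\Phi_a\nu\,da$. Let $n\to\infty$.

Let $m=\infty$. The event $\Phi_{s-a}(v)\in[x,y]$ confines $a$ to the interval $s-\varphi(v)+[\varphi(x),\varphi(y)]$. By \eqref{eq:blackwell}, its $d\tau$-measure is bounded and tends to zero. Integrate with respect to $\nu(dv)$.
\end{proof}

\section{Convergence to the Fluid Limit}
\label{sec:convergence}

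Under (F), every subsequence has a further subsequence along which the assumed limits hold almost surely for rational $t$. By monotonicity they then hold locally uniformly in $t$. Parts (a) and (c) of Theorem \ref{thm:fluid} thus reduce to two deterministic statements. Write $\bar S^r(u,t)=S^r(ru,rt)$.

\begin{lemma}\label{lem:det}
Suppose that a deterministic sequence of queues satisfies $\bar\mu^r(0)\to\xi$, and $\bar A^r(t)\to\al t\nu$ for all $t$. Then $\bar\mu^r\to\mu_\xi$ locally uniformly. Moreover, with $S=\tau^{-1}$, we have $\bar S^r(u,t)\to S(t)-S(u)$ uniformly on every compact interval on which $W_\xi>0$.
\end{lemma}

\begin{lemma}\label{lem:mass}
Suppose in addition that $\bar E^r(t)\to\al t$ for all $t$, that $\bar Z^r(0)\to\ip1\xi<\infty$, and that $\varphi(0+)=-\infty$ or $\xi$ has no atoms. Then $\bar Z^r\to\ip1{\mu_\xi}$ locally uniformly on $[0,t_\xi)$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:det}]
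The reflection map is continuous, so $\bar W^r\to W_\xi$ locally uniformly. We must show that $\bar\mu^r(t_r)\to\mu_\xi(t)$ whenever $t_r\to t$. This is immediate if $W_\xi(t)=0$.

Fix $0<b<t_\xi$, and let $J\subset[0,b]$ be a compact interval on which $W_\xi>0$. For $u\in J$ we have $\bar\mu^r(u)\prec\bar\mu^r(0)+\bar A^r(b)$. By (M2), every sequence $\bar\mu^r(u_r)$ with $u_r\in J$ is relatively compact, and its limit points are nonzero. Hence for each $\delta>0$ there is $c>0$ such that, for all large $r$,
\[
\ip{\chi-\Phi_\delta}{\bar\mu^r(u)}\ge c\qquad\text{for all }u\in J .
\]
If $\bar S^r(u,u')\ge\delta$, at least this much scaled work is done in $[u,u']$, so $u'-u\ge c$. The clocks are therefore asymptotically equicontinuous on $J$. By a diagonal argument, every subsequence has a further one along which $\bar S^r(u,u')\to S(u')-S(u)$ uniformly on every such $J$. Here $S$ is some continuous nondecreasing function on $(0,b]$, with $S(0+)=0$ if $\xi\ne0$.

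Let $t_r\to t$ in $[0,b]$, with $W_\xi(t)>0$. The contribution of the initial jobs to $\bar\mu^r(t_r)$ converges to the first term of \eqref{eq:formula}. By \eqref{eq:clock}, the contribution of the arrivals in a cell $(u,u']$ with $0<u<u'<t$ lies, in the order $\prec$, between
\[
\Phi_{\bar S^r(u,t_r)}\big(\bar A^r(u')-\bar A^r(u)\big)\quad\text{and}\quad
\Phi_{\bar S^r(u',t_r)}\big(\bar A^r(u')-\bar A^r(u)\big).
\]
Summed over a partition of $[\delta,t-\delta]$, both bounds converge to Riemann sums for the corresponding part of the integral in \eqref{eq:formula}. The remaining arrivals carry work at most $2\rho\delta+o(1)$. Refining the partition and letting $\delta\downarrow0$, we see that $\bar\mu^r(t_r)$ converges to \eqref{eq:formula}. This limit has workload $W_\xi(t)$, so Lemma \ref{lem:clock} identifies $S$. All subsequential limits thus agree.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:mass}]
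Let $t_r\to t<t_\xi$. If $\xi=0$ and $t=0$, use $\bar Z^r\le\bar Z^r(0)+\bar E^r$. Otherwise, note that a job of size $x$ survives a clock increment $s$ exactly when $s<l(x):=\varphi(x)-\varphi(0+)$. The function $l$ is either identically infinite, or continuous and strictly increasing.

Since the masses converge, $\bar\mu^r(0)\to\xi$ weakly on $(0,\infty)$. For the same reason, $r^{-1}\sum_i\delta_{(U_i/r,v_i)}\to\al\,du\,\nu(dx)$ weakly on bounded time intervals. For $\xi\ne0$, the set $\{l(x)=S(t)\}$ is $\xi$-null by hypothesis. The set $\{l(x)=S(t)-S(u)\}$ is $du\,\nu(dx)$-null because $S$ increases strictly. The convergence of the clocks now gives
\[
\bar Z^r(t_r)\to\xi\{l>S(t)\}+\al\int_0^t\nu\{l>S(t)-S(u)\}\,du=\ip1{\mu_\xi(t)}.\qedhere
\]
\end{proof}

\section{The Time Horizon of the Fluid Limit}
\label{sec:horizon}

Assume (H), fix $T$, and let $N_r=\lceil(\al T+1)r^2\rceil$, so that $P(E^r(r^2T)\le N_r)\to1$. We will restart Lemma \ref{lem:det} at arbitrary times in $[0,rT]$. For this the input must be regular in every window, and old jobs must hold little work.

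\begin{lemma}\label{lem:window}
For every $u>0$, in probability,
\[
\max_{0\le n\le N_r}\Big\|\frac1r\sum_{i=n+1}^{n+\lfloor ur\rfloor}\delta_{v_i}-u\nu\Big\|\to0,\qquad
\sup_{t\le rT}|\bar E^r(t+u)-\bar E^r(t)-\al u|\to0 .
\]
\end{lemma}

\begin{lemma}\label{lem:old}
Suppose $m^r\to m<\infty$. For $c>0$ and integers $\ell,q\ge1$, let
\[
Y_n=\frac1r\sum_{i=1}^n\Phi_{c(q+\lfloor(n-i)/(\ell r)\rfloor)}(v_i),\qquad
\epsilon_q=\frac1q+\frac{2\ell}c\int_{c(q-1)}^\infty k(s)\,ds .
\]
Then $P(\max_{n\le N_r}Y_n>\epsilon_q)\to0$ as $r\to\infty$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:window}]
By (H), $\chi^2$ is uniformly integrable under the $\nu^r$, for large $r$. For $f\in C_c(0,\infty)\cup\{\chi\}$, the invariance principle for triangular arrays therefore applies to $r^{-1}\sum_{i\le r^2t}(f(v_i)-\ip f{\nu^r})$. The limit is continuous, so the increments over intervals of length at most $u/r$ tend to zero uniformly on bounded time sets. By (M1), a countable family of such $f$ determines convergence in $\calm$. This proves the first assertion. The second follows in the same way from the assumption on $E^r$.
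\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:old}]
For $j\ge0$, let $I_j=(2^{-j-1}r,2^{-j}r]$, and let $Y_n^j$ be the part of $Y_n$ coming from $v_i\in I_j$. Its terms are independent and lie in $[0,2^{-j}]$, and
\[
\mathbb EY_n^j\le b_j:=\ell\sum_{h\ge q}\ip{\Phi_{ch}{\bf1}_{I_j}}{\nu^r}.
\]
Since $e^x\le1+2x$ on $[0,1]$, we have $\mathbb E\exp(2^jY_n^j)\le\exp(2^{j+1}b_j)$. Thus
\[
P(Y_n^j>2b_j+2^{-j/2})\le\exp(-2^{j/2}).
\]
The flow decreases in $s$, so $Y_n^j\le Y_{n-1}^j+2^{-j}{\bf1}\{v_n\in I_j\}$. At the first $n$ with $Y_n^j>2b_j+2^{-j/2}+2^{-j}$, we must therefore have both $v_n\in I_j$ and $Y_{n-1}^j>2b_j+2^{-j/2}$. For each fixed $n$ these two events are independent. By Chebyshev's inequality,
\[
P\Big(\max_{n\le N_r}Y_n^j>2b_j+2^{-j/2}+2^{-j}\Big)\le N_r\nu^r(I_j)e^{-2^{j/2}}\le C4^je^{-2^{j/2}}.
\]
For fixed $j_0$, uniform integrability gives $N_r\nu^r(2^{-j_0}r,\infty)\to0$. So, outside an event of probability at most $o(1)+C\sum_{j\ge j_0}4^je^{-2^{j/2}}$,
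\[
\max_{n\le N_r}Y_n\le\frac{2\ell}c\int_{c(q-1)}^\infty k^r(s)\,ds+\sum_{j\ge j_0}(2^{-j/2}+2^{-j}).
\]
The integral converges to that of $k$, because $k^r\to k$ boundedly and $m^r\to m$. Let $r\to\infty$ and then $j_0\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:horizon}]
(a) The variables $\sup_{t\le rT}\bar W^r(t)$ are tight. It is thus enough to prove \eqref{eq:ssc} on the event that this supremum is at most a fixed $M$. Choose $c>0$ with $k(c)>0$, and an integer $\ell$ with $\ell k(c)>M$.

Passing to a subsequence, we may assume that the following hold almost surely: $\bar\mu^r(0)\to\Th$; the limits of Lemma \ref{lem:window} for all rational $u$; $E^r(r^2T)\le N_r$ eventually; and, for each $q$, $\max_{n\le N_r}Y_n\le\epsilon_q$ eventually. Fix such a sample path, and consider only those $r$ for which the workload bound holds.

Put $U_0=0$. For large $r$,
\[
S^r(U_n,U_{n+\ell r})>c\qquad\text{whenever }n\ge0\text{ and }n+\ell r\le E^r(r^2T).
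\]
Otherwise, by Lemma \ref{lem:window}, the jobs $n+1,\ldots,n+\ell r$ alone would hold scaled work at least $r^{-1}\sum\Phi_c(v_i)>M$ at time $U_{n+\ell r}$. Consequently $S^r(U_i,U_n)\ge c\lfloor(n-i)/(\ell r)\rfloor$ for $0\le i\le n\le E^r(r^2T)$.

Let $t_r\to\infty$ with $t_r\le rT$, and put $n=E^r(rt_r)$, so that $n/r\to\infty$. Split $\bar\mu^r(t_r)$ into three parts. The work of the initial jobs tends to zero, since their clock increment tends to infinity. The work of the arrivals $i\le n-q\ell r$ is at most $Y_{n-q\ell r}\le\epsilon_q$. The last $q\ell r$ arrivals give a measure that is dominated, in the order $\prec$, by a sequence converging to $q\ell\nu$. Since $\epsilon_q\to0$, (M2) shows that $\{\bar\mu^r(t_r)\}$ is relatively compact, with limit points in
\[
K=\bigcap_{q\ge1}\big\{\xi:\operatorname{dist}(\xi,\{\eta:\eta\prec q\ell\nu\})\le\epsilon_q\big\}.
\]
This set is closed and totally bounded, hence compact. It does not depend on the sequence $t_r$.

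Apply this to $t_r-L$, with $L$ fixed. Along any subsequence on which $\bar\mu^r(t_r-L)\to\xi\in K$, Lemma \ref{lem:window} allows us to use Lemma \ref{lem:det} for the queues restarted at $t_r-L$. We obtain $\bar\mu^r(t_r)\to\mu_\xi(L)$ and $\bar W^r(t_r)\to\|\xi\|$. Hence
\[
\limsup_r\|\bar\mu^r(t_r)-\bar W^r(t_r)\pi\|\le\sup_{\xi\in K}\big\|\mu_\xi(L)-\|\xi\|\pi\big\|.
\]
By Lemma \ref{lem:long}, the right side vanishes as $L\to\infty$, and also $\bar\mu(t_r)\to\|\Th\|\pi$. The norm in \eqref{eq:ssc} therefore tends to zero at $t_r$. For bounded $t_r$ the same follows from Lemma \ref{lem:det}. This proves \eqref{eq:ssc}.

Since $W^*$ is continuous and $\sigma>0$, $\sup_{t\le T_r}|\bar W^r(t)-\|\Th\||$ tends to zero in probability exactly when $T_r=o(r)$. Sufficiency of $T_r=o(r)$ now follows from \eqref{eq:ssc}, and necessity from $|\bar W^r(t)-\|\Th\||\le\|\bar\mu^r(t)-\bar\mu(t)\|$. The last assertion follows from \eqref{eq:ssc}, Lemma \ref{lem:long} and $\hat W^r\Rightarrow W^*$.

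(b) Suppose that such a limit exists, and let $\xi$ be its value at time $a$. Then $\|\xi\|$ has the law of $W^*(a)$, so $\xi\ne0$ almost surely. By Lemmas \ref{lem:window} and \ref{lem:det} and Skorokhod's representation,
\[
(\bar\mu^r(ra),\bar\mu^r(ra+L))\Rightarrow(\xi,\mu_\xi(L))
\]
along the subsequence. Continuity of the limit process forces $\mu_\xi(L)=\xi$ for all positive integers $L$. Lemma \ref{lem:long} then gives $\xi=0$, a contradiction.
\end{proof}

\section{Convergence without Collapse}
\label{sec:flat}

Assume the hypotheses of Theorem \ref{thm:flat}. The clock is now measured in units of $c_r=\int_{1/r}^1dy/w(y)$, for $r\ge2$. Let $\Psi_r(x,s)=r\Phi_{c_rs}(x)$ for $s\ge0$, and $\Psi_r(x,s)=0$ for $s<0$. Write $s_+^{\gamma}=s^\gamma{\bf1}\{s>0\}$, and put
\[
e_r(x)=\sup_{y\in\mathbb R}\int_y^{y+1}|\Psi_r(x,s)-s_+^{-\beta}|\,ds .
\]

\begin{lemma}\label{lem:kernel}
For every $T$, $r^{-2}\sum_{i\le E^r(r^2T)}e_r(v_i)\to0$ in probability.
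\end{lemma}

By Skorokhod's representation, we may assume that this convergence holds almost surely for all $T$. We may assume the same of $\bar\mu^r(0)\to\Th$, of $r^{-2}E^r(r^2t)\to\al t$, and of the locally uniform convergence of the netput to $X$.

We also use standard almost sure properties of $W^*$. It is locally H\"older of order $1/3$. For every excursion interval with $W^*(g)=0$, we have $g>0$, the regulator $W^*-X$ is nonconstant on every $(g-h,g)$, and
\begin{equation}\label{eq:envelope}
W^*(g+h)\ge h^{3/4}\quad\text{for all small }h>0 .
\end{equation}
The last property is the Dvoretzky--Erd\H os lower bound for the three-dimensional Bessel process, which describes the start of each excursion; see \cite{IM,RY}. The drift is removed by Girsanov's theorem.

Fix a sample path with all these properties, an excursion interval $(g,d)$, and $b\in(g,d)$.

\begin{lemma}\label{lem:excursion}
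There is exactly one continuous, strictly increasing $S$ on $[g,b]$ with $S(g)=0$ that satisfies \eqref{eq:singular} for $g<t\le b$. Moreover, $S^r(r^2u,r^2t)/c_r\to S(t)-S(u)$, uniformly for $u\le t$ in compact subsets of $(g,b]$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:kernel}]
We use Karamata's theorem and the inversion theorem for regularly varying functions \cite[Sec.~1.5]{BGT}. The function $-\varphi$ is regularly varying at zero with index $1-p$. Hence $r/c_r\to0$, and $s\mapsto\Phi_s(1)$ is regularly varying at infinity with index $-\beta$. We have $\Phi_{c_r}(1)=1/r$, and $\Phi_s(x)=\Phi_{s-\varphi(x)}(1)$ for large $s$. Thus, for fixed $x,s>0$,
\[
\Psi_r(x,s)\to s^{-\beta},\qquad\int_0^1\Psi_r(x,a)\,da\to\frac1{1-\beta}.
\]
Scheff\'e's lemma on $[0,1]$ and monotonicity on $[1,\infty)$ give $e_r(x)\to0$. This is uniform on compact subsets of $(0,\infty)$, since $\Psi_r$ is monotone in $x$.

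Splitting the flow at the time it reaches $1$, and using \eqref{eq:occ}, we also get
\[
e_r(x)\le\frac1{1-\beta}+\int_0^1\Psi_r(1,a)\,da+\frac r{c_r}\int_1^{x\vee1}\frac{y}{w(y)}\,dy\le C(1+x^2).
\]
By (H), $\ip{e_r}{\nu^r}\to0$. Apply Markov's inequality to the sum over $i\le N_r$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:excursion}]
\emph{Uniqueness.} Suppose that $S_1$ and $S_2$ are solutions, and that $S_1-S_2$ attains a positive maximum on $[g,b]$ at $t$. Then $S_1(t)-S_1(u)\ge S_2(t)-S_2(u)$ for $u\in[g,t]$, strictly for $u$ near $g$. The two integrals in \eqref{eq:singular} cannot both equal $W^*(t)$. By symmetry, $S_1=S_2$.

\emph{The inverse clock.} Let $g_r=\sup\{0<t\le b:\hat W^r(t-)=0\}$, with $\sup\emptyset=0$. If $W^*(g)>0$, then $g_r=g=0$ for large $r$. Otherwise $\limsup g_r\le g$, because $W^*>0$ on $(g,b]$. Also $\liminf g_r\ge g$, because the regulators converge and increase only when the queue is empty. So $g_r\to g$ in both cases.

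For large $r$, the function $S_r(t)=-S^r(r^2t,r^2b)/c_r$ is finite, continuous and strictly increasing on $[g_r,b]$. Let $[s_r,0]$ be its range. Let $\tau_r$ be its inverse, extended by $g_r$ to the left and by $b$ to the right. For the arrivals with $U_i/r^2\in[g_r,b]$, put $a_i=S_r(U_i/r^2)$, and let
\[
F_r(s)=r^{-2}\sum_i\Psi_r(v_i,s-a_i).
\]
By \eqref{eq:clock}, for $s_r\le s\le0$,
\begin{equation}\label{eq:Fr}
F_r(s)=\hat W^r(\tau_r(s))-{\bf1}\{g_r=0\}\,\|\Phi_{c_r(s-s_r)}\bar\mu^r(0)\| .
\end{equation}
The function $F_r$ vanishes to the left of $s_r$ and is nonincreasing on $[0,\infty)$. Hence the $F_r$ are uniformly bounded.

Every subsequence has a further one along which $s_r\to s_*\in[-\infty,0]$ and $\tau_r\to\tau$ at continuity points. Here $\tau:\mathbb R\to[g,b]$ is nondecreasing and left-continuous, and $\tau=b$ on $(0,\infty)$. The measures $r^{-2}\sum_i\delta_{a_i}$ have bounded mass and converge vaguely to $\al\,d\tau$.

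For $\zeta\in C_c(\mathbb R)$, the function $a\mapsto\int\zeta(s)(s-a)_+^{-\beta}ds$ is continuous and vanishes at $\pm\infty$. With Lemma \ref{lem:kernel}, this gives $\int\zeta F_r\to\int\zeta F$, where
\[
F(s)=\al\int_{(-\infty,s)}(s-a)^{-\beta}\,d\tau(a).
\]
So $F$ is essentially bounded. By \eqref{eq:Fr}, $F=W^*\circ\tau$ almost everywhere on $(s_*,0)$.

We claim that $\tau(-\infty)=g$. This is clear if $s_*>-\infty$. If $s_*=-\infty$, then
\[
\int_s^{s+1}F\le\frac{\al}{1-\beta}\big(\tau(s+1)-\tau(-\infty)\big)\to0\qquad(s\to-\infty).
\]
Hence $W^*(\tau(-\infty))=0$, which forces $\tau(-\infty)=g$ and $W^*(g)=0$.

\emph{Abel inversion.} Let $1/\kappa=\al\int_0^1x^{\beta-1}(1-x)^{-\beta}dx$. Tonelli's theorem gives, for every $s$,
\begin{equation}\label{eq:abel}
\tau(s)=g+\kappa\int_{-\infty}^s(s-a)^{\beta-1}F(a)\,da .
\end{equation}
Since $\int|(x+h)_+^{\beta-1}-x_+^{\beta-1}|\,dx=2h^\beta/\beta$, the function $\tau$ is H\"older of order $\beta$. In particular $\tau(0)=b$, and $s_0:=\inf\{s:\tau(s)>g\}$ lies in $[s_*,0)$.

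Suppose that $s_0=-\infty$. Then $s_*=-\infty$ and $W^*(g)=0$. For large $n$, choose $y_n$ with $\tau(y_n)=g+2^{-n}$. By \eqref{eq:abel} and \eqref{eq:envelope},
\[
2^{-n}\ge\frac\kappa\beta\,(y_n-y_{n+1})^\beta\,2^{-3(n+1)/4}.
\]
Thus $\sum_n(y_n-y_{n+1})<\infty$, and $\tau=g$ at the finite limit of the $y_n$. This contradiction shows that $s_0$ is finite.

\emph{The equation holds everywhere.} We have $F=0$ on $(-\infty,s_0]$, and $F=W^*\circ\tau$ almost everywhere on $[s_0,0]$. On the latter interval $W^*\circ\tau$ is H\"older of order $\epsilon=\min(\beta,1-\beta)/3$. The Hardy--Littlewood theorem \cite[Theorem 3.1]{SKM} states that if $f$ is H\"older of order $\epsilon$ and $\beta+\epsilon<1$, then
\[
s\mapsto\int_{s_0}^s(s-a)^{\beta-1}(f(a)-f(s_0))\,da
\]
is H\"older of order $\beta+\epsilon$. By \eqref{eq:abel}, $\tau$ is therefore H\"older of order $\beta+\epsilon$ on compact subsets of $(s_0,0]$. A dyadic decomposition gives, uniformly for $s$ in such a subset and small $h$,
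\[
\int_{(s-h,s)}(s-a)^{-\beta}d\tau(a)\le C\sum_{j\ge0}(2^{-j}h)^\epsilon\le C'h^\epsilon .
\]
So $F$ is a locally uniform limit of the continuous functions obtained by truncating its kernel. Hence $F=W^*\circ\tau$ everywhere on $(s_0,0]$.

If $\tau$ were constant on a subinterval of $(s_0,0]$, then $F$ would decrease strictly there while $W^*\circ\tau$ stayed constant. Thus $\tau$ is a homeomorphism from $[s_0,0]$ onto $[g,b]$, and $S=\tau^{-1}-s_0$ solves \eqref{eq:singular}. By uniqueness, $S$, $s_0=-S(b)$ and $\tau$ do not depend on the subsequence. Taking inverses, $S_r\to S-S(b)$ locally uniformly on $(g,b]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:flat}]
The solutions given by Lemma \ref{lem:excursion} for different $b$ agree, so they define the unique solution on $[g,d)$. We show that $\tilde\mu^r(t_r)\to\tilde\mu(t)$ whenever $t_r\to t>0$. This gives both the continuity of $\tilde\mu$ and locally uniform convergence.

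By \eqref{eq:singular}, $\|\tilde\mu^r(t_r)\|=\hat W^r(t_r)\to W^*(t)=\|\tilde\mu(t)\|$. This settles the case $W^*(t)=0$. Otherwise take $g<t<b<d$ and use the notation of the last proof. By (M1), it remains to test against $f\in C_c(0,\infty)$.

Jobs that arrived before time $r^2g_r$ have left. The initial jobs contribute $o(1)$, because $|f|\le C\chi$ and their scaled work tends to zero. Hence
\[
\ip f{\tilde\mu^r(t_r)}=r^{-2}\sum_if\big(\Psi_r(v_i,S_r(t_r)-a_i)\big)+o(1).
\]
Fix a small $\delta>0$. The terms with $U_i/r^2\notin[g+\delta,t-\delta]$ contribute at most $2\al\delta\sup|f|+o(1)$. For the others, $S_r(t_r)-a_i=S(t)-S(U_i/r^2)+o(1)$ uniformly, and these numbers exceed some $\delta'>0$.

Since $\Psi_r(x,\cdot)$ is monotone, $\sup_{s\ge\delta'}|\Psi_r(x,s)-s^{-\beta}|$ is as small as we wish once $e_r(x)$ is below a suitable constant. By Lemma \ref{lem:kernel}, only $o(r^2)$ jobs fail this bound. Letting $r\to\infty$ and then $\delta\downarrow0$, we obtain
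\[
\ip f{\tilde\mu^r(t_r)}\to\al\int_g^tf\big((S(t)-S(u))^{-\beta}\big)\,du=\ip f{\tilde\mu(t)}.
\]

Finally, $\tilde\mu(t)$ has mass $\al(t-g)$, and its quantile at mass $\al(u-g)$ is $(S(t)-S(u))^{-\beta}$. It therefore determines the increments of $S$ on $[g,t]$. By \eqref{eq:singular}, these determine $W^*$ on $(g,t]$.
\end{proof}

\section{Conclusions}
\label{sec:conclusions}

Under (W), all the jobs move along one flow, and conservation of work determines the clock of that flow. This gives the fluid limit under (F), in a form that can be computed from one linear renewal equation. Under (H) and $m^r\to m<\infty$, the approximation lasts exactly for fluid times $o(r)$, and at times of order $r$ the state follows the workload along the direction $\pi$. When $m=\infty$ there is no continuous limit in that scaling. We have identified the limit that replaces it for weights that are regularly varying at zero with index $p>2$ and bounded below at infinity. The remaining cases with $m=\infty$, such as $w(x)=\min(x,1)^2$, are left open.

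\end{document}
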